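\documentclass[conference, letterpaper, onecolumn, 10pt]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\ms}{ms}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Successive Cancellation with $k$ Comparisons per Node Misses Capacity by $2^{-\Theta(k)}$ on Every Non-Erasure Binary-Input Symmetric Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The successive cancellation decoder of polar codes multiplies messages. Implementations replace the multiplication by a piecewise linear rule such as min-sum. We determine how much the best rule of this kind loses. We consider successive cancellation for Ar{\i}kan's kernel, with uniformly random frozen bits, where every node makes at most $k$ comparisons and any number of linear operations. Messages are real vectors of any dimension, and the real weights may vary with the node and the block length. On every binary-input symmetric memoryless channel other than an erasure channel, the best achievable rate is $2^{-\Theta(k)}$ below capacity, with constants depending on the channel. Hence no such decoder with bounded $k$ achieves capacity, and a gap $\delta$ costs $\Theta(\log(1/\delta))$ comparisons per node. The converse holds although the messages may store the whole received word. It follows from a polarization argument for a communication complexity analogue of the variational distance. We also answer a question of Alsan: on every binary symmetric channel with crossover probability in $(0,1/2)$, min-sum turns a positive fraction of the perfect synthetic channels into ties.
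\end{abstract}

\begin{IEEEkeywords}
Channel polarization, polar codes, min-sum approximation, communication complexity
\end{IEEEkeywords}

\section{Introduction}

Ar{\i}kan's polar codes~\cite{arikan} achieve the capacity $I(W)$ of a symmetric binary-input discrete memoryless channel (B-DMC) $W$ under successive cancellation (SC) decoding. Writing the inputs as $\pm1$, the construction iterates the two transformations
\begin{align*}
W^-(y_1y_2\mid u)&=\sum_{x}\tfrac12W(y_1\mid ux)W(y_2\mid x),\\
W^+(y_1y_2u\mid x)&=\tfrac12W(y_1\mid ux)W(y_2\mid x).
\end{align*}
A string $s\in\{-,+\}^n$, read from left to right, gives a synthetic channel $W^s$. Independent uniform choices of the symbols give the polarization process $W_n$.

Alsan~\cite{alsan} studied this process through the likelihood ratio $L=W(Y|{-1})/W(Y|{+1})$ under the input $+1$, and the parameter $Q(W)=\Prob[L<1]-\Prob[L>1]$. This parameter is the variational distance between the two output laws. With $Q_n=Q(W_n)$, it is known~\cite{alsan,arikan} that
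\begin{enumerate}
\item[(i)] $Q(W^-)=Q(W)^2$ and $Q(W)\le Q(W^+)\le 2Q(W)-Q(W)^2$;
\item[(ii)] $Q_n$ converges a.s.\ to a limit in $\{0,1\}$, which is $1$ with probability $I(W)$.
\end{enumerate}

On log-likelihood ratios the plus transformation is an addition. The minus transformation is nonlinear, and hardware decoders replace it by the min-sum rule~\cite{leroux}
\[
\ms(a,b)=\sign(ab)\min\{|a|,|b|\}=\tfrac12\left(|a+b|-|a-b|\right).
\]
Two questions are raised in~\cite{alsan}. Can the ties created by this rule take over a synthetic channel that is perfect for the exact decoder? Can the rule be modified so that it loses nothing and is still simpler than the exact one?

Hassani and Urbanke~\cite{hu} analyzed a three-level decoder, and showed that $O(\log(1/\delta))$ bits per message suffice to come within $\delta$ of capacity. Chisnevski, Tal and Shamai~\cite{cts} gave computable lower and upper bounds on the rate of min-sum. In their numerical evaluations the upper bound is below capacity. Aharoni et al.~\cite{npd} replaced both transformations by trained ReLU networks acting on vector messages, and proved consistency as the networks grow. The converses in~\cite{hu,cts} concern particular rules, and they measure the information that a message discards. This approach gives nothing for a rule that discards no information, such as one that separates all its ties or appends its inputs to its output.

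We prove a converse for all rules made of linear operations and boundedly many comparisons. Unless $W$ is a binary erasure channel (BEC), SC decoding with at most $k$ comparisons per node loses a rate of at least $2^{-C_Wk}$, and this is sharp up to the constant in the exponent. So the second question has a negative answer within this class, whatever the memory, precision or training. The first question has a positive answer.

The proof divides the channel outputs between two parties. Linear operations require no communication between them, and comparisons require little. We introduce a parameter $\Delta$ that bounds what the parties can learn about the input, and show that it obeys the upper bounds in (i) up to constant factors. We then construct a synthetic channel with $Q$ close to $1$ and $\Delta$ close to $0$.

Several ingredients are borrowed. The simulation of threshold tests by two parties goes back to Nisan~\cite{nisan}. The squaring of $\Delta$ is a variant of the product theorems for discrepancy~\cite{shaltiel,lss}, proved by Beckner's tensorization argument~\cite{beckner}. Comparisons are handled by the bisection of Christ and Kiselev~\cite{ck}. The fact that an inner product keeps fluctuating on large rectangles underlies the lower bounds for the gap Hamming problem~\cite{cr,vidick}.

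Section II states and proves the results, and Section III concludes.

\section{Results}

Throughout, $c$, $C$, $K$ and the constants in $O(\cdot)$ are positive and absolute. The constant $C_W$ depends only on $W$.

A \emph{pair} is a joint law $P$ of a bit $X\in\{\pm1\}$, not necessarily uniform, and an observation $O$. A channel is identified with its pair under the uniform input. We write
\[
P(x,o)=\tfrac12\big(m(o)+xh(o)\big),\qquad t(o)=\frac{h(o)}{m(o)}=\E[X|O=o],\qquad T=Xt(O),
\]
so that $Q=\sum_o|h(o)|=\E|T|$. A symmetric channel is a BEC if $|T|\in\{0,1\}$ a.s.

The \emph{tree} of $s\in\{-,+\}^n$ is the complete binary tree with $2^n$ leaves whose nodes at level $l$ have type $s_l$. The leaves, at level $0$, carry independent copies of $W$. If the children of a node carry $(X_1,O_1)$ and $(X_2,O_2)$, put $U=X_1X_2$. A minus node carries the bit $U$ and the observation $(O_1,O_2)$. A plus node carries the bit $X_2$ and the observation $(O_1,O_2,U)$. The root then carries $W^s$.

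A \emph{$k$-comparison decoder} on this tree works as follows.
\begin{enumerate}
\item Each leaf sends a real vector that is an arbitrary function of its channel output.
\item Each other node receives vectors $z_1,z_2$. It makes at most $k$ successive comparisons, each returning the sign, in $\{-,0,+\}$, of an affine function of $(z_1,z_2)$. It then sends a vector that is an affine function of $(z_1,z_2)$.
\item The estimate $\hat X\in\{\pm1\}$ is a function of the sign of the first coordinate sent by the root.
\end{enumerate}
The dimensions and the real coefficients are arbitrary. The coefficients may depend on $W$, on $s$, on the node, on the outcomes already obtained at that node and, at a plus node, on $U$.

Min-sum has $k=2$. Its offset and normalized versions, piecewise linear corrections, and tables on quantized messages all have finite $k$. A node implemented by a ReLU network with $k$ units makes $k$ comparisons, whatever the depth and the embedding dimension. In contrast, the exact decoder needs no comparison before the final decision, but makes two multiplications of messages per node.

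In SC decoding, the bits $U$ are computed from the earlier decisions and frozen bits. As in~\cite{arikan}, the frozen bits are uniformly random, and they enter the decoder only in this way. Let $I^{[k]}(W)$ be the supremum of the rates achievable with vanishing block error probability, over all information sets and all $k$-comparison decoders. Put
\[
Q^{[k]}(s)=\sup\E[X\hat X]\le Q(W^s),
\]
where the supremum is over $k$-comparison decoders on the tree of $s$, and let $Q_n^{[k]}$ be the associated process. Independent randomization, such as dithering, does not increase this supremum.

\begin{theorem}\label{thm:blind}
Let $W$ be a symmetric B-DMC that is not a BEC. For every $k\ge1$,
\[
\Prob\big[\,Q_n\to1\ \text{ and }\ Q_n^{[k]}\to0\,\big]\ge2^{-C_Wk}.
\]
\end{theorem}

The event in Theorem~\ref{thm:blind} does not depend on a decoder. The same perfect channels are useless to all $k$-comparison decoders.

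\begin{theorem}\label{thm:gap}
Let $W$ be a symmetric B-DMC that is not a BEC. For every $k\ge1$,
\[
2^{-C_Wk}\le I(W)-I^{[k]}(W)\le C\,2^{-ck}.
\]
\end{theorem}

On a BEC, min-sum makes the exact decisions, so $I^{[2]}(W)=I(W)$. The new part of Theorem~\ref{thm:gap} is the lower bound. The upper bound is essentially due to~\cite{hu}, and we include a short proof. Corollary~\ref{cor:general} removes the assumption of a finite output alphabet.

\subsection*{Gaussian channels among the synthetic channels}

For any pair, given $|T|>0$, the sign of $T$ has conditional mean $|T|$. For independent pairs, Bayes' rule gives
\begin{equation}\label{eq:T}
T^-=T_1T_2,\qquad \artanh T^+=\artanh T_1+\artanh T_2 .
\end{equation}
Let $G_v$ be the channel $Y=\sqrt v\,X+N$ with $N$ standard normal. Its variable $T$ has the law of $\Gamma_v=\tanh(v+\sqrt v\,N)$. We write $d_1$ for the $1$-Wasserstein distance between laws.

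\begin{proposition}\label{prop:basic}
Let the leaves of a tree carry independent pairs, not necessarily identical, with variables $T_j$.
\begin{enumerate}
\item[(a)] Replacing them by independent pairs with variables $T_j'$ changes $Q$ at the root by at most $\sum_jd_1(T_j,T_j')$.
\item[(b)] Suppose all nodes are plus nodes, $v=\sum_j\E T_j^2\le1$, and $\kappa=\sum_j\E T_j^4$. Then $d_1(T,\Gamma_v)=O(\kappa^{1/6})$ at the root.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
(a) By~\eqref{eq:T}, $Q=\E F(|T_1|,|T_2|,\dots)$, where $F(r_1,r_2,\dots)$ is the value of $Q$ when the leaves are binary symmetric channels with crossover probabilities $(1-r_j)/2$. Changing $r_j$ to $r_j'$ moves the joint law by $|r_j-r_j'|$ in $\ell^1$. Hence $F$ is $1$-Lipschitz in each variable.

(b) We may assume $0<\kappa\le1$. Put $v_j=\E T_j^2$. Let $\ell_j=\artanh T_j$ if $|T_j|\le1/2$, and $\ell_j=0$ otherwise. Then $T=\tanh\sum_j\ell_j$ except with probability at most $16\kappa$. We have
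\[
\E\ell_j=\E\big[|T_j|\artanh|T_j|\,;\,|T_j|\le\tfrac12\big]=v_j+O(\E T_j^4),\qquad \E\ell_j^2=v_j+O(\E T_j^4).
\]
Thus the first two moments of $\ell_j$ match those of $\mathcal N(v_j,v_j)$ up to $O(\E T_j^4)$. Both third absolute moments are $O(\E|T_j|^3)$, and $\sum_j\E|T_j|^3\le\sqrt{v\kappa}$.

For $\lambda\le1$, a $1$-Lipschitz function of $\tanh(\cdot)$ is uniformly within $\lambda$ of a function whose first three derivatives are $O(\lambda^{-2})$. Replace the $\ell_j$ by the normal variables one at a time and use Taylor's formula, as in Lindeberg's argument. This gives $d_1(T,\Gamma_v)=O(\lambda+\lambda^{-2}\sqrt\kappa)$. Take $\lambda=\kappa^{1/6}$.
\end{IEEEproof}

We also need a known bound on the speed of polarization. By~\cite[Lemma 8]{gx}, there is an absolute $\Lambda<1$ such that $\E\sqrt{I(V_n)(1-I(V_n))}\le\Lambda^n$ for every symmetric B-DMC $V$. The elementary inequalities $Q^2/2\le I\le Q$ show that $Q(1-Q)$ and $Q-I$ are both at most $2\sqrt{I(1-I)}$. Therefore
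\begin{equation}\label{eq:speed}
\E\big[Q(V_n)(1-Q(V_n))\big]\le2\Lambda^n,\qquad 0\le\E Q(V_n)-I(V)\le2\Lambda^n .
\end{equation}
Quantizing the output and using Proposition~\ref{prop:basic}(a) extends~\eqref{eq:speed} to symmetric channels with arbitrary outputs, including $G_v$.

The next proposition is the only place where we use that $W$ is not a BEC.

\begin{proposition}\label{prop:weak}
Let $W$ be a symmetric B-DMC that is not a BEC, and let $0<\sigma_0\le c$. There is a string $s$ of length at most $C_W\log(1/\sigma_0)$ such that the variable $a=t(O)$ of $W^s$, with $\sigma^2=\E a^2$, satisfies
\[
\E a=0,\qquad \sigma_0/2\le\sigma\le2\sigma_0,\qquad \E a^4\le K\sigma^4,
\]
and $\Prob[a/\sigma\in J]\le K|J|$ for every interval $J$ of length $|J|\ge\sigma$. Here $K\ge1$ is absolute.
\end{proposition}

\begin{IEEEproof}
The moments $m_2=\E T^2$ and $m_4=\E T^4$ of $W$ satisfy $0<m_2^2\le m_4<m_2<1$. Let $M=2^i$ be the least power of two with $(m_4/m_2)^M\le\sigma_0^{30}$. Then $m_2^M\le\sigma_0^{30}$ too, so there is $j\ge0$ with $v=2^jm_2^M\in(\sigma_0^2/2,\sigma_0^2]$. Take $s=(-)^i(+)^j$. Its length is at most $M(1+\log_2(1/m_2))\le C_W\log(1/\sigma_0)$.

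After the minus steps the two moments are $m_2^M$ and $m_4^M$. Proposition~\ref{prop:basic}(b), with $\kappa\le\sigma_0^{30}$, gives $d_1(T,\Gamma_v)=O(\sigma_0^5)$ for $W^s$. We have $|a|=|T|$, $\E\Gamma_v^2=v+O(v^2)$ and $\E\Gamma_v^4=O(v^2)$, which gives the bounds on the moments. The mean of $a$ is zero because the input is uniform.

The density of $\Gamma_v$ is $O(1/\sigma)$. Enlarge $\pm\sigma J$ by $\sigma|J|$ on each side and apply Markov's inequality to an optimal coupling. For $|J|\ge\sigma$ this gives
\[
\Prob[a/\sigma\in J]\le\Prob[T\in\sigma J\cup-\sigma J]=O(|J|)+O(\sigma^4/|J|)=O(|J|).
\]
\end{IEEEproof}

\subsection*{A two-party version of the parameter $Q$}

Fix $k$, and put $p=18k$ and $q=p/(p-1)$. All sets in this subsection are finite. A \emph{rectangle} is a product set.

\begin{proposition}\label{prop:rect}
Let $\alpha,\beta$ be probability vectors and $z_A,z_B$ real functions. The support of $\alpha\otimes\beta$ has a partition into rectangles on which $\sign(z_A(y)+z_B(y'))$ is constant, and whose masses $x_i$ satisfy
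\[
\sum_ix_i\ln(1/x_i)\le8,\qquad \sum_ix_i^{1/q}\le6^{4/p}.
\]
\end{proposition}

\begin{IEEEproof}
Start with the whole support. Given an unfinished rectangle $S\times S'$, let $\mu$ be a median of $z_A$ under $\alpha$ conditioned on $S$. Split $S$ according to whether $z_A$ is below, equal to, or above $\mu$. Split $S'$ in the same way using $-z_B$. The sign is constant on seven of the nine resulting rectangles. Continue with the rectangles (below, below) and (above, above), when they are nonempty. The procedure ends because $S$ strictly shrinks.

At depth $d$ there are at most $2^d$ unfinished rectangles. Their first sides have mass at most $2^{-d}$ and their second sides are disjoint, so their total mass is at most $2^{-d}$. By H\"older's inequality,
\[
\sum_ix_i^{3/4}\le\sum_{d\ge0}(7\cdot2^d)^{1/4}2^{-3d/4}<6 .
\]
In other words, $x_i^{-1/4}$ has mean less than $6$ when $i$ is drawn with probability $x_i$. Both claims follow from Jensen's inequality, since $4\ln6<8$ and $p\ge4$.
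\end{IEEEproof}

Call a real matrix $g(y,y')$ \emph{$\gamma$-dominated} if there are probability vectors $\alpha,\beta$ such that
\[
\Big|\sum_{y,y'}g(y,y')\phi(y)\psi(y')\Big|\le\gamma\,\|\phi\|_{L^q(\alpha)}\|\psi\|_{L^q(\beta)}\qquad\text{for all }\phi,\psi .
\]
Such a matrix vanishes outside the support of $\alpha\otimes\beta$. Let $\|g\|_*$ be the infimum of $\sum_i\gamma_i$ over all finite decompositions $g=\sum_ig_i$ in which $g_i$ is $\gamma_i$-dominated. The triangle inequality holds by definition.

An \emph{array} $g(\omega,y,y')$ has a public variable $\omega$ and private variables $y,y'$. We set $\|g\|_*=\sum_\omega\|g(\omega,\cdot,\cdot)\|_*$. The tensor product of two arrays has public variable $(\omega_1,\omega_2)$ and private variables $(y_1,y_2)$ and $(y_1',y_2')$. A function is \emph{split} if it has the form $z_A(\omega,y)+z_B(\omega,y')$. To \emph{publish} the sign of a real split function is to append it to $\omega$. This replaces each matrix $g(\omega,\cdot,\cdot)$ by its three restrictions to the sets of constant sign.

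\begin{proposition}\label{prop:norm}
Arrays have the following properties.
\begin{enumerate}
\item[(a)] $\sum_\omega\big|\sum_{y,y'}g\big|\le\|g\|_*\le\sum_{\omega,y,y'}|g|$.
\item[(b)] $\|g_1\otimes g_2\|_*\le\|g_1\|_*\|g_2\|_*$.
\item[(c)] Publishing the signs of at most $k$ split functions in succession multiplies $\|g\|_*$ by at most $3/2$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
(a) Take $\phi=\psi=1$ for the first inequality. For the second, decompose $g$ into single entries and use point masses.

(b) It suffices to treat matrices $g_j$ that are $\gamma_j$-dominated with respect to $\alpha_j,\beta_j$. By duality, this means that the operator
\[
(H_j\psi)(y)=\alpha_j(y)^{-1}\sum_{y'}g_j(y,y')\psi(y')
\]
has norm at most $\gamma_j$ from $L^q(\beta_j)$ to $L^p(\alpha_j)$. For $\psi(y_1',y_2')$, put $F=(\mathrm{Id}\otimes H_2)\psi$. Since $q\le p$, Minkowski's inequality gives
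\[
\|(H_1\otimes H_2)\psi\|_p\le\gamma_1\big\|\|F\|_{L^q(\beta_1)}\big\|_{L^p(\alpha_2)}\le\gamma_1\big\|\|F\|_{L^p(\alpha_2)}\big\|_{L^q(\beta_1)}\le\gamma_1\gamma_2\|\psi\|_q .
\]
So $g_1\otimes g_2$ is $\gamma_1\gamma_2$-dominated.

(c) Let a matrix be $\gamma$-dominated with respect to $\alpha,\beta$. Its restriction to a rectangle of mass $x$ is $\gamma x^{1/q}$-dominated with respect to the conditional measures. Apply Proposition~\ref{prop:rect} separately to each term of a decomposition of each $g(\omega,\cdot,\cdot)$. One sign then costs a factor of at most $6^{4/p}$, and $k$ signs cost at most $6^{2/9}<3/2$.
\end{IEEEproof}

A \emph{two-party pair} is a pair whose observation is written as $(\omega,y,y')$. For two such pairs on the same sets, define
\[
\Delta(P)=\|h\|_*,\qquad \dist(P,P')=\sum_x\|P(x,\cdot)-P'(x,\cdot)\|_* .
\]
Proposition~\ref{prop:norm}(a) and the triangle inequality give
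\begin{equation}\label{eq:DQ}
\Delta(P)\le Q(P')+\dist(P,P').
\end{equation}

Suppose the children of a node carry independent two-party pairs $P_1,P_2$ and send split messages. We make the pair at the node a two-party pair by grouping the variables as in the tensor product. We append $U$ to the public variable at a plus node, and then publish the outcomes of the node's comparisons. Given the earlier outcomes, each comparison is the sign of a split function. Given all of them, the outgoing message is split. The outcomes are functions of the observation, so publishing them does not change $T$ or $Q$.

\begin{proposition}\label{prop:step}
In this setting,
\[
\Delta(P^-)\le\tfrac32\Delta(P_1)\Delta(P_2),\qquad \Delta(P^+)\le\tfrac32\big(\Delta(P_1)+\Delta(P_2)\big).
\]
If $P_1,P_2$ are replaced by $P_1',P_2'$, while the message functions and the node's rule are kept, then
\[
\dist(P^\pm,P'^\pm)\le\tfrac32\big(\dist(P_1,P_1')+\dist(P_2,P_2')\big).
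\]
\end{proposition}

\begin{IEEEproof}
Before the outcomes are published,
\[
h^-=h_1\otimes h_2,\qquad h^+(u,\cdot)=\tfrac12(m_1\otimes h_2+u\,h_1\otimes m_2).
\]
Since $\|m_j\|_*\le1$, the first two bounds follow from Proposition~\ref{prop:norm}(b),(c).

For the last bound, treat $x_1,x_2$ as public and write
\[
P_1\otimes P_2-P_1'\otimes P_2'=(P_1-P_1')\otimes P_2+P_1'\otimes(P_2-P_2').
\]
The norm of this array is at most the sum of the two distances. The node relabels $(x_1,x_2)$ as $(u,x_2)$ and, if it is a minus node, sums over $x_2$. Neither operation increases the norm. Publishing costs a factor of at most $3/2$.
\end{IEEEproof}

\subsection*{The part of a product that comparisons miss}

We now show that, on a certain weak synthetic channel, a fraction
\[
\eta=\tfrac12(2\pi\mathrm eK^2)^{-2}\,\mathrm e^{-72k}
\]
of the signal energy can be removed with very little effect on the decoder.

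\begin{proposition}\label{prop:hidden}
Let $s$ and $\sigma\le\sqrt\eta$ be as in Proposition~\ref{prop:weak}. Let $R=2^r$ and $\theta=R\sigma^4\le1$. For any $k$-comparison decoder on the tree of $s(-)(+)^r$, the pair $P$ at the root can be written as a two-party pair with a split message. Moreover, there is a pair $P'$ on the same sets such that
\begin{align}
\dist(P,P')&=O(p\sigma^2+\theta^2),\label{eq:close}\\
\E T^2&=\theta+O(\theta^{3/2}),\qquad \E T'^2\le(1-\eta)\theta+O(\theta^{3/2}),\label{eq:second}\\
\E T^4+\E T'^4&=O(\theta^2).\label{eq:fourth}
\end{align}
Here the moments of $T'$ are taken under $P'$.
\end{proposition}

\begin{IEEEproof}
Consider the $R$ minus nodes at level $|s|+1$. Let $y$ consist of the observations of their first children, and $y'$ of those of their second children. Write $a_j(y)$ and $b_j(y')$ for the corresponding values of $t$.

If $X_1,\dots,X_R$ are the bits at these minus nodes, the bit at the root is $X=X_R$. The bits revealed by the plus nodes above them are in bijection with $w=(X_jX)_{j\le R}$. Let $\omega$ consist of $w$ and the outcomes of the comparisons above level $|s|$, of which there are at most $2kR$. The messages at level $|s|$ depend on $y$ alone or on $y'$ alone, so the message at the root is split.

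Let $\nu$ be the law under which $w$ and the $2R$ observations are independent, with their true marginals. Then
\[
P(x,\cdot)=\tfrac12f_x\,\nu,\qquad f_x=\prod_{j=1}^R(1+xw_ja_jb_j).
\]
Expectations and $L^2$, $L^4$ norms in this proof refer to $\nu$, except for the moments of $T$ and $T'$. Put
\[
A=(w_ja_j/\sigma)_{j\le R},\qquad B=(b_j/\sigma)_{j\le R},\qquad g=\sigma^2\langle A,B\rangle .
\]
Thus $xg$ is the first-order term of $f_x$. Also $\E g^2=\theta$ and $\E|A|^2=\E|B|^2=R$, where $|\cdot|$ is the Euclidean norm.

\emph{Step 1: a partition into cells.}
Fix $w$. Apply Proposition~\ref{prop:rect} to the comparisons one after another, each time inside the current rectangle with its conditional measures. We obtain a partition into rectangles on which all outcomes are constant. By the chain rule its entropy is at most $16kR$ nats.

In each such rectangle $S\times S'$, choose a partition of $S$ that minimizes
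\begin{equation}\label{eq:lagr}
\E|A-\bar A|^2+(\text{entropy of the partition}).
\end{equation}
Both terms are computed conditionally on $w$ and the rectangle, and $\bar A$ is the mean of $A$ on the part containing $y$. This is entropy-constrained quantization~\cite{ecvq}. Partition $S'$ in the same way using $B$. A \emph{cell} is a product of two parts, together with the value of $w$. Comparison with the trivial partition shows that each side adds at most $R$ to the average entropy. Hence
\begin{equation}\label{eq:H}
H(\text{cell}\mid w)\le18kR .
\end{equation}
On a cell, $\omega$ is constant and $y,y'$ are independent. Define
\[
e=\sigma^2\langle A-\bar A,B-\bar B\rangle .
\]

\emph{Step 2: $e$ is small in the norm $\|\cdot\|_*$.}
Take a subset of one part of $S$, of relative mass $\lambda$, on which $A-\bar A$ has mean $\mu$. Splitting it off lowers the first term of~\eqref{eq:lagr} by at least $\lambda|\mu|^2$ and raises the second by at most $\lambda\ln(\mathrm e/\lambda)$, both multiplied by the mass of the part. Minimality gives $|\mu|^2\le\ln(\mathrm e/\lambda)$.

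Apply this to the subset $\{\langle A-\bar A,u\rangle\ge z\}$, for a unit vector $u$ and $z>0$. Its relative mass is at most $\mathrm e^{1-z^2}$. Consequently $\langle A-\bar A,u\rangle$ has $L^p$ norm $O(\sqrt p)$ on every cell. By H\"older's inequality, conditionally on a cell,
\[
\big|\E[\phi(y)(A-\bar A)]\big|=O(\sqrt p)\,\|\phi\|_q ,
\]
and the same holds for $B$. On a cell we also have
\[
\E[e\,\phi\,\psi]=\sigma^2\big\langle\E[\phi(A-\bar A)],\E[\psi(B-\bar B)]\big\rangle .
\]
So the restriction of $e\nu$ to a cell is dominated with constant $O(p\sigma^2)\nu(\text{cell})$. Summing over the cells,
\begin{equation}\label{eq:enorm}
\|e\nu\|_*=O(p\sigma^2).
\end{equation}

\emph{Step 3: $e$ is not small in $L^2$.}
Let $\Sigma_A,\Sigma_B$ be the covariance matrices of $A,B$ on a cell. Then $\E e^2=\sigma^4\,\E\tr(\Sigma_A\Sigma_B)$.

Let $\xi$ be independent of everything else, with independent coordinates uniform on an interval of length $\sqrt\eta\ge\sigma$. Given $w$, the coordinates of $A+\xi$ are independent, and their densities are at most $K$ by Proposition~\ref{prop:weak}. By~\eqref{eq:H}, the differential entropy of $A+\xi$ given the cell is at least $-R\ln K-18kR$. Its covariance on a cell is $\tilde\Sigma_A=\Sigma_A+\frac\eta{12}\mathrm{Id}$. The Gaussian upper bound on entropy gives
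\[
\tfrac1R\,\E\ln\det\tilde\Sigma_A\ge-\ln(2\pi\mathrm eK^2)-36k,
\]
and likewise for $B$. The eigenvalues of $\tilde\Sigma_A\tilde\Sigma_B$ are positive. By the arithmetic--geometric mean inequality and Jensen's inequality,
\[
\E\tr(\tilde\Sigma_A\tilde\Sigma_B)\ge R\,\E\big[(\det\tilde\Sigma_A\det\tilde\Sigma_B)^{1/R}\big]\ge2\eta R .
\]
Since $\E\tr\Sigma_A$ and $\E\tr\Sigma_B$ are at most $R$, removing the tildes costs at most $(\eta/6+\eta^2/144)R\le\eta R$. Thus $\E e^2\ge\eta\theta$.

Moreover,
\[
e=g-\E[g|\text{cell},y]-\E[g|\text{cell},y']+\E[g|\text{cell}],
\]
and $e$ is orthogonal to the last three terms. Therefore
\begin{equation}\label{eq:energy}
\E(g-e)^2\le(1-\eta)\theta,\qquad \|e\|_4\le4\|g\|_4 .
\end{equation}

\emph{Step 4: removing $e$.}
Given $w$, the variables $\zeta_j=w_ja_jb_j$ are independent, centered and bounded by $1$. They satisfy $\E\zeta_j^2=\sigma^4$ and $\|\zeta_j\|_4=O(\sigma^2)$. By orthogonality,
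\[
\|f_x-1-xg\|_2^2=(1+\sigma^4)^R-1-R\sigma^4\le\theta^2 .
\]
Also $\E(1\pm\zeta_j)^4\le1+11\sigma^4$. The partial products of $f_x$ therefore form a martingale with $L^4$ norms $O(1)$, whose increments have $L^4$ norms $O(\sigma^2)$. Burkholder's inequality gives $\|f_x-1\|_4=O(\sqrt\theta)$, and in the same way $\|g\|_4=O(\sqrt\theta)$.

Let $\hat m=(f_++f_-)/2$ and $\hat h=(f_+-f_-)/2$ be the densities of $m$ and $h$. We have shown that
\begin{equation}\label{eq:moments}
\|\hat h-g\|_2\le\theta,\qquad \|\hat m-1\|_4+\|\hat h\|_4+\|e\|_4=O(\sqrt\theta).
\end{equation}
The event $\mathcal E=\{\hat m\ge\frac12,\ |\hat h-e|\le\frac12\}$ thus has $\nu(\mathcal E^c)=O(\theta^2)$. Define
\[
\hat h'=(\hat h-e)\mathbf 1_{\mathcal E},\qquad P'(x,\cdot)=\tfrac12(\hat m+x\hat h')\,\nu .
\]
This is a probability law, because $|\hat h'|\le\hat m$ and $\E\hat m=1$. By Proposition~\ref{prop:norm}(a) and H\"older's inequality,
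\[
\dist(P,P')=\|(\hat h-\hat h')\nu\|_*\le\|e\nu\|_*+\|\hat h-e\|_4\,\nu(\mathcal E^c)^{3/4}.
\]
With~\eqref{eq:enorm} and~\eqref{eq:moments}, this proves~\eqref{eq:close}.

Finally, $\E T^2=\E[\hat h^2/\hat m]$ and $\E T^4=\E[\hat h^4/\hat m^3]$, and the same formulas hold with primes. Since $|\hat h|,|\hat h'|\le\hat m$, the set $\{\hat m<1/2\}$ contributes $O(\theta^2)$ to these quantities and to $\E\hat h^2$. On its complement, $\hat m^{-3}\le8$ and $|\hat m^{-1}-1|\le2|\hat m-1|$. Hence~\eqref{eq:moments} gives~\eqref{eq:fourth}, and also
\[
\E T^2=\E g^2+O(\theta^{3/2}),\qquad \E T'^2\le\E(g-e)^2+O(\theta^{3/2}).
\]
Now~\eqref{eq:second} follows from~\eqref{eq:energy}.
\end{IEEEproof}

\subsection*{Channel polarization with bounded comparisons}

We next amplify the small loss in Proposition~\ref{prop:hidden} until it separates $Q$ from $\Delta$. The recursion for $\Delta$ then prevents the decoder from recovering at a later level.

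\begin{IEEEproof}[Proof of Theorem~\ref{thm:blind}]
Put $\epsilon=10^{-4}$.

\emph{Step 1: separating two Gaussian channels.}
For $v\in(1/4,1/2]$, let $v_0=(1-\eta/4)v$ and $v_1=(1-\eta/2)v$. We claim that there is $n_0=O(k)$, independent of $v$, such that some string $\tau$ of length $n_0$ satisfies
\begin{equation}\label{eq:tau}
Q(G_{v_0}^\tau)\ge1-\epsilon,\qquad Q(G_{v_1}^\tau)\le\epsilon .
\end{equation}
Denote these two values by $q_0$ and $q_1$. If~\eqref{eq:tau} fails, then
\[
q_0-q_1\le q_0(1-q_1)\le\epsilon^{-1}\big(q_0(1-q_0)+q_1(1-q_1)\big).
\]
If it fails for every $\tau$, averaging and~\eqref{eq:speed} give $I(G_{v_0})-I(G_{v_1})\le(2+4/\epsilon)\Lambda^{n_0}$.

The derivative of $I(G_v)$ in $v$ is a constant times the minimum mean square error of the input~\cite{gsv}, which is bounded away from zero for $v\le1$. So $I(G_{v_0})-I(G_{v_1})\ge c\eta$. This is a contradiction for a suitable $n_0=O(\log(1/\eta))=O(k)$.

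\emph{Step 2: a channel with large $Q$ and small $\Delta$.}
Let $\theta_0=2^{-C_1k}$, where $C_1$ is a large absolute constant. Take $s$ from Proposition~\ref{prop:weak} with $\sigma_0=\theta_0/p$. For large $C_1$ we have $\sigma\le\sqrt\eta$. Choose $r$ and $r'$ so that
\[
\theta=2^r\sigma^4\in(\theta_0/2,\theta_0],\qquad v=2^{r'}\theta\in(1/4,1/2].
\]
Take $\tau$ from Step 1 for this $v$, and set
\[
\rho=s\,(-)\,(+)^{r+r'}\,\tau .
\]
This string depends only on $W$ and $k$, and $|\rho|\le C_Wk$.

Fix a $k$-comparison decoder on a tree whose string begins with $\rho$. At each node of level $|s|+1+r$, Proposition~\ref{prop:hidden} supplies a pair $P'$ with $\dist(P,P')=O(\theta^2)$. These pairs may differ from node to node. We compare the true experiment with a modified one, in which these nodes independently carry the pairs $P'$.

Consider the next $r'$ levels, which consist of plus nodes. If $C_1$ is large, then $\sqrt\theta$ is much smaller than $\eta$. By~\eqref{eq:second}, the sum of the second moments in each group of $2^{r'}$ pairs lies in $[v_0,1]$ in the true experiment, and in $[0,v_1]$ in the modified one. By~\eqref{eq:fourth}, the sum of the fourth moments is $O(\theta)$ in both. Proposition~\ref{prop:basic}(b) places each resulting pair within $O(\theta^{1/6})$ of a Gaussian channel with parameter in the respective interval.

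A Gaussian channel is degraded with respect to one with a larger parameter, and degrading the leaves of a tree cannot increase $Q$ at its root. Proposition~\ref{prop:basic}(a) and~\eqref{eq:tau} therefore show that, at every node of level $|\rho|$,
\[
Q(P)\ge1-\epsilon-O(2^{n_0}\theta^{1/6}),\qquad Q(P')\le\epsilon+O(2^{n_0}\theta^{1/6}).
\]
By Proposition~\ref{prop:step}, the largest distance between the two experiments at most triples with each level. Since $3^{r'}\le\theta^{-8/5}$, at level $|\rho|$ we get
\[
\dist(P,P')=O(3^{r'+n_0}\theta^2)=O(3^{n_0}\theta^{2/5}).
\]
The length $n_0=O(k)$ does not depend on $C_1$. We can thus fix $C_1$ so that each of the three error terms is at most $\epsilon$. By~\eqref{eq:DQ},
\begin{equation}\label{eq:sep}
Q(W^\rho)\ge1-2\epsilon,\qquad \Delta(P)\le3\epsilon\ \text{ at every node of level }|\rho| .
\end{equation}

\emph{Step 3: the separation persists.}
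Define a function on strings by
\[
S(\emptyset)=3\epsilon,\qquad S(s'-)=3S(s')^2,\qquad S(s'+)=3S(s').
\]
By Proposition~\ref{prop:step}, $\Delta\le S(s')$ at the root of the tree of $\rho s'$. After one more sign is published, $\hat X$ is a function of $\omega$. Proposition~\ref{prop:norm}(a),(c) then gives
\begin{equation}\label{eq:lock}
Q^{[k]}(\rho s')\le\tfrac32S(s')\qquad\text{for every string }s'.
\end{equation}

Let $S_j$ be the value of $S$ after $j$ independent uniform symbols. As long as $S_j\le0.01$,
\[
\E\big[\sqrt{S_{j+1}}\,\big|\,S_0,\dots,S_j\big]=\tfrac{\sqrt3}2\big(1+\sqrt{S_j}\big)\sqrt{S_j}\le0.96\sqrt{S_j}.
\]
By optional stopping, $S_j$ ever exceeds $0.01$ with probability at most $10\sqrt{3\epsilon}<0.18$. The expectation of $\sum_j\sqrt{S_j}$ on the complementary event is finite, so $S_j\to0$ a.s.\ on that event.

On the other hand, by (ii), the process $Q$ started from $W^\rho$ tends to $1$ with probability $I(W^\rho)\ge Q(W^\rho)^2/2>0.49$. Given the prefix $\rho$, both limits hold with probability at least $0.3$. The probability in the theorem is therefore at least $0.3\cdot2^{-|\rho|}$.
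\end{IEEEproof}

The proof makes no use of the rules at the first $|s|$ levels, and the construction in Proposition~\ref{prop:weak} gives $|s|\ge k$. So Theorem~\ref{thm:blind} remains true if the nodes of the first $k$ levels compute arbitrary functions, for example the exact ones.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:gap}]
If an information bit is estimated wrongly from the correct earlier bits, then SC decoding makes a block error. A code with block error probability at most $1/4$ must therefore have $Q^{[k]}(s)\ge1/2$ at every information index. Its rate is at most $\Prob[Q_n^{[k]}\ge1/2]$. Since $Q_n^{[k]}\le Q_n$, property (ii) and Theorem~\ref{thm:blind} give
\[
\limsup_n\Prob[Q_n^{[k]}\ge1/2]\le1-\Prob[Q_n^{[k]}\to0]\le I(W)-2^{-C_Wk}.
\]

For the other inequality we may assume $k\ge4$. Put $M=2^{\lfloor k/2\rfloor}$ and $l=\lfloor k/4\rfloor$, and divide $[-1,1]$ into $M$ equal intervals. Below level $l$, each node sends the index of the interval containing the conditional mean of its bit given its inputs, including $U$ at a plus node. At level $l$, each node sends the best guess $\pm1$ of its bit. Two indices can be read with $k$ comparisons by binary search, so these rules are allowed.

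Each quantization moves $T$ by at most $2/M$. Apply Proposition~\ref{prop:basic}(a) one level at a time. For a string $\tau$ of length $l$, the guess is wrong with probability at most
\[
\zeta_\tau=1-Q(W^\tau)+2^{l+2}/M .
\]

Above level $l$, use $\ms(z_1,z_2)$ at minus nodes and $Uz_1+z_2$ at plus nodes. Let $D$ be a message multiplied by its true bit. Then $D^-=\ms(D_1,D_2)\ge\min\{D_1,D_2\}$ and $D^+=D_1+D_2$. As in~\cite{cts}, for $\lambda\ge0$ the quantity $Z=\E\,\mathrm e^{-\lambda D}$ bounds the error probability and satisfies $Z^-\le2Z$ and $Z^+=Z^2$. If $\zeta_\tau\le1$, the choice $\mathrm e^{-\lambda}=\sqrt{\zeta_\tau}$ gives an initial value $Z_0\le2\sqrt{\zeta_\tau}$.

By~\cite[Proposition 16]{cts}, for each $\beta<1/2$ such a process satisfies $Z_j\le2^{-2^{\beta j}}$ for all large $j$ with probability at least $1-C\sqrt{Z_0}$. Use these indices for information and apply the union bound. Averaging over $\tau$, and using Jensen's inequality and~\eqref{eq:speed},
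\[
I^{[k]}(W)\ge\E\big[Q(W^\tau)\big(1-C\zeta_\tau^{1/4}\big)\big]\ge I(W)-C\big(2\Lambda^l+2^{l+2}/M\big)^{1/4}.
\]
The last term is $O(2^{-ck})$.
\end{IEEEproof}

\begin{corollary}\label{cor:general}
Theorems~\ref{thm:blind} and~\ref{thm:gap} hold for every binary-input symmetric memoryless channel that is not a BEC, with measurable rules at the leaves. In particular, they hold for the Gaussian channel.
\end{corollary}

\begin{IEEEproof}
Property (ii) and the proof of Theorem~\ref{thm:gap} do not need a finite alphabet. It thus suffices to find $\rho$, of length at most $C_Wk$, that satisfies~\eqref{eq:lock} and $Q(W^\rho)\ge1-2\epsilon$.

Draw $y_1,y_2,\dots$ independently from the output law of $W$. Let $W_{(L)}$ be the symmetric B-DMC with outputs $(i,\pm)$, $i\le L$, and transition probabilities $(1\pm x\,t(y_i))/(2L)$. A decoder for $W$ runs on $W_{(L)}$ by reading $(i,+)$ as $y_i$ and $(i,-)$ as its mirror image.

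On $W_{(L)}$, the value $\E[X\hat X]$ of a fixed decoder is a V-statistic of the sample with a bounded kernel. So are $m_2$, $m_4$ and each $Q(W_{(L)}^s)$. By the strong law for V-statistics, all of them converge a.s.\ to their values on $W$. Fix a sample for which this holds for all strings and for a countable family of decoders approaching all the suprema $Q^{[k]}(s)$ of $W$.

The constant in Proposition~\ref{prop:weak} depends only on $(m_2,m_4)$ and is locally bounded. The strings $\rho$ constructed for $W_{(L)}$ thus have length at most $C_Wk$ for large $L$, and one of them occurs for infinitely many $L$. The required inequalities for this string pass to the limit.
\end{IEEEproof}

\subsection*{Ties in the min-sum approximation}

We return to the first question of~\cite{alsan}. Run min-sum with integer messages at the leaves, given by a fixed function of the channel output. Let $D_n$ be the message at the root multiplied by the true bit. Probabilities involving $D_n$ or the exact likelihood ratio $L_n$ are conditional on the polarization path.

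\begin{corollary}\label{cor:ties}
Let $W$ be a symmetric B-DMC that is not a BEC. With positive probability over the polarization path, min-sum with integer messages satisfies
\[
\Prob[L_n<1]\to1\qquad\text{and}\qquad\Prob[D_n=0]\to1 .
\]
\end{corollary}

Min-sum is invariant under scaling. The corollary therefore covers min-sum started from the exact log-likelihood ratios on every binary symmetric channel with crossover probability in $(0,1/2)$. There, $D_n=0$ means that the approximate likelihood ratio equals $1$, which is the situation left open in~\cite{alsan}.

\begin{IEEEproof}
Let $E_n=\Prob[D_n=0]$. As observed in~\cite{alsan}, $E_n^-=2E_n-E_n^2$, and clearly $E_n^+\ge E_n^2$. So $E_n$ is a bounded submartingale. Minus steps occur infinitely often, so its limit is a.s.\ $0$ or $1$.

Write $a_-=\max\{-a,0\}$. Checking the possible signs gives
\[
\ms(a,b)_-+(a+b)_-=a_-+b_- .
\]
Hence $\mu_n=\E(D_n)_-$ is a nonnegative martingale. Almost surely it is bounded and $|\mu_n^--\mu_n|=|\mu_{n+1}-\mu_n|\to0$.

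Work on the event of Theorem~\ref{thm:blind} with $k=2$. On this event $\Prob[L_n<1]\ge Q_n\to1$ and $\epsilon_n=Q_n^{[2]}\to0$. For integers $i\ge0$, put $P_i=\Prob[D_n>i]$ and $N_i=\Prob[D_n<-i]$. If $z$ is the message at the root, averaging the two estimates $\sign(z\pm(i+\frac12))$, or their negatives, shows that $|P_i-N_i|\le\epsilon_n$. In particular $2P_i\le1+\epsilon_n$.

We have $\mu_n=\sum_iN_i$ and $\mu_n^-=\sum_i2N_iP_i$, so
\[
\sum_iN_i(1+\epsilon_n-2P_i)=(1+\epsilon_n)\mu_n-\mu_n^-\to0 .
\]
All terms are nonnegative. Thus each $P_i$ is within $o(1)$ of $0$ or $1/2$, uniformly in $i$.

Suppose that $E_n\to0$. Then $P_0\to1/2$, while $P_i=0$ for large $i$. So there are integers $i_n\ge1$ such that $\Prob[D_n=i_n]$ and $\Prob[D_n=-i_n]$ both tend to $1/2$. Every plus step then gives $E_{n+1}\ge1/2-o(1)$. This is a contradiction, since plus steps occur infinitely often. Therefore $E_n\to1$.
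\end{IEEEproof}

\section{Conclusions}

On every binary-input symmetric memoryless channel other than a BEC, SC decoding with linear operations and at most $k$ comparisons per node has an optimal gap to capacity of $2^{-\Theta(k)}$. No fixed piecewise linear modification of min-sum with finitely many pieces, and no ReLU node of bounded size, closes this gap. A gap that is polynomially small in the block length $N$ requires $\Omega(\log N)$ comparisons at some nodes. The reason is that $\Delta$ is essentially squared by the minus transformation, like $Q$, so information that is present in the messages can become permanently inaccessible.

These results concern Ar{\i}kan's kernel, a single decoding path, and the largest number of comparisons at a node. We have not treated list decoding, other kernels, or a constraint on the average number of comparisons, and the best constant in the exponent is not determined.

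\end{document}
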